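\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{When Does a Neyman-Scott Process Recover a Bright Cluster?\\ A Phase Transition in the Gamma Shape Parameter}
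\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A Neyman-Scott process (NSP) reads the number of data points as evidence about the number of clusters. A very bright cluster therefore sends conflicting signals: its shape suggests one latent event and its size suggests many. We determine which signal prevails in an NSP with gamma weights and fixed hyperparameters. For Gaussian clusters of known covariance in the plane, there is a sharp transition when the gamma shape $\alpha$ equals $(\sqrt5-1)/2$. Below this value, each true cluster is recovered in one piece. Above it, every posterior cluster holds a vanishing fraction of the data. At the critical value, the true clusters break into independent stable Poisson-Kingman partitions. The same trichotomy holds on the line, and for a single cluster in any dimension $D$, with threshold $(D-4+\sqrt{D^2+16})/4$. We also find the exact order of the posterior number of clusters for every $\alpha$ and $D$. It is polynomial in the sample size and has a separate transition at $\alpha=D/2$. When the covariances are unknown, bright clusters shatter for every $\alpha>0$. Learning the scale of the weights restores consistency.
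\end{abstract}

\section{Introduction}

The shape of a cluster is often easier to anticipate than its size. An astronomer knows the point spread function of a telescope, but the sources in an image differ in brightness by orders of magnitude. A historian may know how long a news story lasts without knowing how many documents it will produce. A clustering model will sooner or later meet a cluster far larger than its prior expected.

Consider an image of a single star. Suppose the model expects about thirty photons per source, and we record $N$ photons, with $N$ very large, in one Gaussian spot. One explanation is a single source of improbable brightness. Another is a crowd of fainter sources at improbably similar positions. The posterior must choose between two rare events, and it is not obvious which is rarer.

This question is particular to Neyman-Scott processes (NSPs)~\cite{NS}. Wang, Degleris, Williams and Linderman~\cite{WDWL} showed that an NSP with gamma weights, conditioned on $N$, is a mixture of finite mixtures model (MFMM)~\cite{MH18} whose prior on the number of components depends on $N$. They also showed that it approaches a Dirichlet process mixture model (DPMM) as the gamma shape $\alpha$ tends to zero. On data simulated from the NSP prior, they found that the NSP avoids the over-segmentation of the DPMM.

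Both neighboring models have been studied on large samples from a finite mixture. An MFMM with a fixed prior is consistent for the number of components~\cite{Nobile,GHN}. The DPMM and many of its relatives are not~\cite{MH14,ABAK}. Nevertheless, Ascolani~\cite{Ascolani} recently proved that for location mixtures the DPMM puts all but a vanishing fraction of the data into the correct number of clusters, whatever its concentration parameter. For mixtures with a fixed, excessive number of components, Rousseau and Mengersen~\cite{RM} showed that the extra components are emptied when the Dirichlet parameter is below half the parameter dimension. None of these results covers the NSP, whose prior favors ever more components as $N$ grows. Related priors are used for microclustering~\cite{Zanella}, but we are not aware of a posterior limit theorem for them under a fixed finite mixture.

Here, we show that the NSP behaves unlike any of these models. In $D$ dimensions, the fate of a bright cluster depends on whether $\alpha+\alpha/(1+\alpha)$ is smaller or larger than $D/2$. In the plane, the threshold is the reciprocal of the golden ratio. It does not depend on the latent event rate or on the scale of the weights. The mechanism is indirect: the posterior creates polynomially many small clusters, these bias the fitted intensity, and the bias holds the large clusters together.

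Section~\ref{sec:model} describes the model. Section~\ref{sec:main} presents the phase transition, the critical limit law, and the number of clusters. Section~\ref{sec:cov} treats unknown covariances, and Section~\ref{sec:beta} gives a remedy. The longer proofs are in the appendices.

\section{Neyman-Scott Processes and Bright Clusters}
\label{sec:model}

An NSP with gamma weights draws latent events $\{(w_l,m_l)\}_{l=1}^L$ from a Poisson process with intensity $\overline L(\cX)\,\mathrm{Ga}(w\mid\alpha,\beta)\,p(m)$. Given these, the data are a Poisson process with intensity $\lambda(x)=\sum_l w_l f_{m_l}(x)$, where each impulse response $f_m$ is a probability density. Grouping the data points by the event that produced them gives a partition $\cC=\{\cC_k\}$.

\subsection{The partition distribution}

Summing the series in Theorem~1 of~\cite{WDWL} gives
\begin{equation}
\label{eq:prior}
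p(\cC\mid N)\propto\prod_{\cC_k\in\cC}\tau\,\frac{\Gamma(|\cC_k|+\alpha)}{\Gamma(\alpha)},
\qquad
\tau=\overline L(\cX)\Big(\frac{\beta}{1+\beta}\Big)^{\alpha}.
\end{equation}
This is an \emph{expansive} Gibbs partition, in which most points lie in clusters of size about $N^{1/(1+\alpha)}$~\cite{EG}. The exponential tail of the gamma prior has disappeared from~\eqref{eq:prior}, because it charges the same price for every way of dividing a given total weight.

We caution that the laws~\eqref{eq:prior} are not consistent under deletion of points, contrary to Theorem~2 and Proposition~1 of~\cite{WDWL}. For $\alpha=\tau=1$, points $1$ and $2$ share a cluster with probability $2/3$ when $N=2$ and $8/13$ when $N=3$. This behavior is familiar from microclustering priors~\cite{Zanella}. It affects neither~\eqref{eq:prior} nor the collapsed Gibbs sampler derived from it.

\subsection{The bright cluster limit}

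We fix the model and let the true clusters become brighter, as they would under a longer exposure. Given their number, the data points are then independent draws from a fixed density.

\begin{assumption}
\label{as:model}
The latent locations lie in a compact convex set $\cX\subset\R^D$, on which $p$ is continuous and positive, and $f_m(x)=\cN(x;m,I)$ for $x\in\R^D$. The data $x_1,\dots,x_N$ are independent draws from $f_0=\sum_{j=1}^J\pi_jf_{c_j}$, where $\pi_j>0$ and the centers $c_j$ are distinct interior points of $\cX$. The hyperparameters do not depend on $N$.
\end{assumption}

Any known common covariance reduces to the identity by a linear change of variables. Throughout, limits refer to the posterior distribution $\Pi$ as $N\to\infty$, and they hold in probability over the data.

\section{A Phase Transition in the Posterior Partition}
\label{sec:main}

\subsection{The sizes of the largest clusters}

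Let $\alpha_D$ be the positive solution of $\alpha+\alpha/(1+\alpha)=D/2$, so that
\[
\alpha_D=\frac{D-4+\sqrt{D^2+16}}{4},
\qquad \alpha_1\approx0.281,\quad \alpha_2=\frac{\sqrt5-1}{2},\quad \alpha_3=1 .
\]
Assign each posterior cluster to the true center nearest its latent location. Let $Y^{N,j}$ list the fractions $|\cC_k|/N$ assigned to $c_j$, in decreasing order and padded with zeros. We compare such sequences in the supremum norm.

Two parts of our main theorem need a technical condition.

\begin{assumption}
\label{as:tech}
Either $J=1$, or $\alpha<1/2$, or $\alpha\ge(2D-3)/4$.
\end{assumption}

This condition always holds on the line and in the plane. For $D\le7$, it holds for all $\alpha$ near $\alpha_D$.

\begin{theorem}
\label{thm:phase}
Suppose Assumption~\ref{as:model} holds, and in parts (a) and (b) also Assumption~\ref{as:tech}.
\begin{enumerate}
\item[(a)] \emph{Recovery.} If $\alpha<\alpha_D$, then $Y^{N,j}\to(\pi_j,0,0,\dots)$ for every $j$.
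\item[(b)] \emph{Criticality.} If $\alpha=\alpha_D$, then $(Y^{N,1},\dots,Y^{N,J})$ converges in distribution to $J$ independent sequences. The $j$-th consists of the ranked points of a Poisson process on $(0,\infty)$ with intensity
\[
\kappa_j\,y^{-1-\alpha/(1+\alpha)},
\]
conditioned to have sum $\pi_j$. The constant $\kappa_j\in(0,\infty)$ is given in~\eqref{eq:kappa}.
\item[(c)] \emph{Shattering.} If $\alpha>\alpha_D$, then $\max_k|\cC_k|/N\to0$.
\end{enumerate}
\end{theorem}

The limits in (b), once normalized, are Pitman's stable Poisson-Kingman partitions~\cite{Pitman}. For a single true cluster, the co-occupancy accuracy used in~\cite{WDWL} equals $\sum_k(|\cC_k|/N)^2$. It tends to one below the threshold and to zero above it.

Part (a) shows that the recovery property of the DPMM~\cite{Ascolani} survives for small positive $\alpha$, although the prior~\eqref{eq:prior} then favors clusters of sublinear size. Part (c) shows that the threshold $D/2$ of overfitted mixtures~\cite{RM} is not the relevant one. For $\alpha_D<\alpha<D/2$, a fixed overfitted mixture empties its extra components, while the NSP shatters.

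\subsection{The number of clusters}

The value $D/2$ does govern a second transition. Define
\begin{equation}
\label{eq:Lambda}
\Lambda=
\begin{cases}
N^{\alpha/(2+\alpha)} & \text{if }\alpha<D/2,\\
N^{\alpha/(2+\alpha)}(\log N)^{2/(2+\alpha)} & \text{if }\alpha=D/2,\\
N^{(4\alpha-D)/(4\alpha-D+4)} & \text{if }\alpha>D/2,
\end{cases}
\qquad\qquad b=\sqrt{\Lambda/N}.
\end{equation}
In the first regime, the constants come from a convex program. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f_0)$. For $h\in L^2(f_0)$ and $\phi:\cX\to\R$, put
\[
Th(m)=\int h(x)f_m(x)\dif x,\qquad I(\phi)=\tau\int_\cX\phi(m)^{-\alpha}p(m)\dif m,
\]
with $I(\phi)=\infty$ unless $\phi>0$ almost everywhere. Let $\cH$ be the subspace of those $h$ for which $Th$ and $\nabla Th$ vanish at every $c_j$. For $\alpha<D/2$, we will show that
\begin{equation}
\label{eq:program}
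\cJ(h)=\tfrac12\|h\|^2+I(Th)
\end{equation}
has a unique minimizer $h_*\neq0$ in $\cH$. Let $\phi_*=Th_*$ and $Q_j=\nabla^2\phi_*(c_j)$. The constants in Theorem~\ref{thm:phase} are
\begin{equation}
\label{eq:kappa}
\kappa_j=\frac{\tau\,p(c_j)\,(2\pi)^{D/2}}{\Gamma(\alpha)\sqrt{\det Q_j}}.
\end{equation}

\begin{theorem}
\label{thm:count}
Under Assumption~\ref{as:model}, for every $\alpha>0$ both $|\cC|/\Lambda$ and $\Lambda/|\cC|$ are bounded in posterior probability. If $\alpha<D/2$, then moreover
\[
\frac{|\cC|}{N^{\alpha/(2+\alpha)}}\to I(\phi_*)
\qquad\text{and}\qquad
N^{1/(2+\alpha)}\Big(\frac{f}{f_0}-1\Big)\to h_*\quad\text{in }L^2(f_0),
\]
where $f=\lambda/\int\lambda$ is the normalized intensity.
\end{theorem}

Even when it recovers the large clusters, the NSP adds polynomially many small ones. The corresponding count for a DPMM is logarithmic, at least for large concentration parameters~\cite{Ascolani}. The second limit says that the error in the fitted density is a deterministic bias, larger than the sampling error $N^{-1/2}$.

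\subsection{Where the threshold comes from}

The following heuristic summarizes the proofs in Appendix~\ref{app:main}. Take $\alpha<D/2$, and suppose that the fitted density has a relative bias of size $b$. This costs about $Nb^2$ in log likelihood. It also means that an additional event of weight $w$, placed away from the true centers, costs about $bw$. There is thus room for about $\int_0^{1/b}w^{\alpha-1}\dif w\asymp b^{-\alpha}$ such events. Balancing $Nb^2$ against $b^{-\alpha}$ gives~\eqref{eq:Lambda}.

Near a true center, the cost is quadratic in the displacement. Two halves of an event with weight of order $N$ can therefore separate only by about $(Nb)^{-1/2}$. Splitting the event gains a factor $N^\alpha$ from the choice of weights and loses a factor $(Nb)^{D/2}$ from the choice of locations. These factors balance at $\alpha=\alpha_D$.

The function $b\phi_*$ is, to first order, minus the gradient function from Lindsay's theory of mixture likelihoods~\cite{Lindsay}. To compare split and merged configurations we use moment-preserving splits, as in the sampler of Richardson and Green~\cite{RG}. The result is an approximate detailed balance relation of the kind satisfied by reversible clustering processes~\cite{Kelly}. Giant components and stable limits are well known for Gibbs partitions with prescribed weights~\cite{Stufler}. In our setting the effective weights are created by the posterior, and most of the work lies in identifying them.

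\section{Accounting for Unknown Covariances}
\label{sec:cov}

In the spatial experiments of~\cite{WDWL}, each latent event also carries a covariance matrix. A Gaussian is a mixture of narrower Gaussians, so a cluster can now be split at almost no cost in likelihood. The recovery phase disappears.

Let $\cO\subseteq\R^D$ be open and convex, and let $\cU$ be the set of pairs $u=(m,\Sigma)$ with $m\in\cO$ and $\Sigma$ positive definite. Let $f_u(x)=\cN(x;m,\Sigma)$, and suppose the prior on $u$ has a continuous positive density on $\cU$. This covers the normal-inverse-Wishart prior, as well as uniform locations on a box with inverse Wishart covariances.

\begin{theorem}
\label{thm:cov}
In this model, fix any $\alpha,\beta,\overline L(\cX)>0$.
\begin{enumerate}
\item[(a)] For every compact $\cU_0\subset\cU$ there is a constant $C$ such that, uniformly over all datasets with $\max_n|x_n|\le\log N$,
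\[
\Pi\big(\text{some event has }u_l\in\cU_0\text{ and }w_l\ge N^{1/(1+\alpha)}(\log N)^C\big)\to0 .
\]
\item[(b)] If the data are independent draws from any density $f_0$ on $\cO$ with $\int e^{|x|}f_0(x)\dif x<\infty$, then $\max_k|\cC_k|/N\to0$.
\end{enumerate}
\end{theorem}

The bound in (a) is, up to logarithms, the typical cluster size under the prior~\eqref{eq:prior}. Even a perfectly Gaussian sample cannot persuade the model to use a larger event with parameters in $\cU_0$. The proof is in Appendix~\ref{app:cov}.

\section{Learning the Scale of the Weights}
\label{sec:beta}

The sampler of~\cite{WDWL} can optionally resample $\beta$ under a gamma prior. Doing so removes the conflict between the size and the shape of a cluster. Hyperpriors can have a similar effect in DPMMs~\cite{ALRZ}, but the argument here is elementary.

\begin{proposition}
\label{prop:beta}
Fix $\alpha$ and $\overline L(\cX)$, and let $\beta\sim\mathrm{Ga}(a,a')$. Consider the MFMM with the same components, Dirichlet parameter $\alpha$, and the fixed prior
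\[
q(L)\propto\mathrm{Po}(L\mid\overline L(\cX))\,\frac{\Gamma(L\alpha+a)}{\Gamma(L\alpha)},\qquad L\ge1 .
\]
Whenever its posterior probability of $L=J$ tends to one, so does that of the NSP.
\end{proposition}

\begin{proof}
Given $L$, the normalized weights are Dirichlet and independent of $(\beta,N)$. The two models therefore differ only in the law of $L$ given $N$. For $N>a$,
\[
p(L\mid N)\propto\mathrm{Po}(L\mid\overline L(\cX))\frac{\Gamma(N+L\alpha)}{\Gamma(L\alpha)}\int_0^\infty\frac{\beta^{L\alpha+a-1}e^{-a'\beta}}{(1+\beta)^{N+L\alpha}}\dif\beta\propto q(L)\,r_N(L),
\]
where $r_N(L)=\E e^{-a'B}$ and $B$ is beta prime with parameters $(L\alpha+a,N-a)$. We have $r_N\le1$ and $r_N(J)\to1$. The posterior odds against $L=J$ are thus at most $1+o(1)$ times those of the MFMM.
\end{proof}

The consistency theorems for MFMMs~\cite{Nobile,GHN} therefore transfer to this hierarchical NSP.

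\section{Discussion}

The shape parameter $\alpha$ connects NSPs to DPMMs, and we have seen that the large-sample posterior changes abruptly along the way. With known covariances, it passes from recovery to shattering at $\alpha_D$, and the exponent of the number of clusters changes form at $D/2$. With unknown covariances, every positive $\alpha$ leads to shattering.

These results concern clusters much brighter than the prior expects, so they do not conflict with the good performance reported in~\cite{WDWL} on data drawn from the prior. They are also asymptotic, and the transition will be gradual at moderate $N$. Their practical message is that $\beta$ should be learned when cluster sizes are uncertain.

One case of Theorem~\ref{thm:phase} remains open. For several clusters in dimension $D\ge3$, we have not proved parts (a) and (b) when $1/2\le\alpha<(2D-3)/4$. Our proof applies whenever the matrices $Q_j$ are nonsingular, but we cannot rule out singularity in that range. It would also be useful to understand how a background intensity, which could absorb the small clusters, moves the threshold.

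\appendix

\section{Proofs for Known Covariances}
\label{app:main}

Constants $c,C>0$ may change from line to line and never depend on $N$. Inequalities are asserted for all large $N$, and $\E$ denotes posterior expectation. Put
\[
\sigma=D/2-\alpha .
\]
Then $\alpha<\alpha_D$ if and only if $\sigma>\alpha/(1+\alpha)$, with equality at $\alpha=\alpha_D$. By~\eqref{eq:Lambda}, $\Lambda=Nb^2$ equals $b^{-\alpha}$, $b^{-\alpha}\log N$ or $b^{D/2-2\alpha}$ according as $\sigma$ is positive, zero or negative. Both $\Lambda$ and $1/b$ grow at least as fast as a power of $N$.

\subsection{The posterior on latent events}
\label{app:post}

Multiply all weights by $1+\beta$, which does not affect the partition. Define
\[
\mu(\dif w,\dif m)=\frac{\tau}{\Gamma(\alpha)}w^{\alpha-1}p(m)\dif w\dif m,\qquad \bbM=\sum_{L\ge0}\frac{\mu^{\otimes L}}{L!}.
\]
We view $\bbM$ as a measure on finite configurations $\xi=\{(w_l,m_l)\}_{l=1}^L$. With $W=\sum_lw_l$, Bayes' rule gives $\Pi(\dif\xi)\propto e^{-W}\prod_n\lambda(x_n)\,\bbM(\dif\xi)$. The definition of $\bbM$ immediately gives the Mecke identity
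\begin{equation}
\label{eq:mecke}
\int\sum_{e\in\xi}\Psi(e,\xi)\,\bbM(\dif\xi)=\iint\Psi(e,\xi\cup\{e\})\,\mu(\dif e)\,\bbM(\dif\xi),\qquad\Psi\ge0 .
\end{equation}
If $I(\phi)<\infty$, then
\begin{equation}
\label{eq:tilt}
e^{-\sum_lw_l\phi(m_l)}\,\bbM(\dif\xi)=e^{I(\phi)}\,\bbP_\phi(\dif\xi),
\end{equation}
where $\bbP_\phi$ is the law of the Poisson process with intensity $e^{-w\phi(m)}\mu$. Under $\bbP_\phi$, the number of events is $\mathrm{Po}(I(\phi))$ and the products $w_l\phi(m_l)$ are independent $\mathrm{Ga}(\alpha,1)$ variables.

Let $N_l$ be the number of data points assigned to event $l$. Given the data and the partition, there are $\mathrm{Po}(\tau)$ empty events, and the weights are independent $\mathrm{Ga}(\alpha+N_l,1)$ variables by conjugacy (see also~\cite[Appendix~C]{WDWL}). Hence, for every dataset,
\begin{equation}
\label{eq:basic}
L-|\cC|\sim\mathrm{Po}(\tau),\qquad \E W^2\le CN^2,\qquad \E\sum_l(w_l-N_l)^2\le CN .
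\end{equation}
It therefore suffices to prove the theorems with $L$ in place of $|\cC|$ and with weights in place of cluster sizes.

\subsection{Expanding the likelihood}

Let $s_m=f_m/f_0$ and $G_0=\sum_j\pi_j\delta_{c_j}$. For a finite nonnegative measure $G$ on $\cX$, put
\[
g=\int s_m\dif(G-G_0)(m),\qquad \ell(G)=N\{P_N\log(1+g)-P_0g\},\qquad \Phi_G(m)=1-P_N\frac{s_m}{1+g}.
\]
Here $P_N$ is the empirical distribution and $P_0$ has density $f_0$. We identify a configuration with $G=N^{-1}\sum_lw_l\delta_{m_l}$, so that $\Pi=Z^{-1}e^{\ell}\,\bbM$ for a normalizing constant $Z$. The function $\ell$ is concave, $\ell(G_0)=0$, and
\begin{equation}
\label{eq:increment}
\ell(G')-\ell(G)=-N\int\overline\Phi\dif(G'-G),\qquad \overline\Phi=\int_0^1\Phi_{G+t(G'-G)}\dif t .
\end{equation}
Each derivative of $s_m(x)$ in $m$ is bounded by $Ce^{C|x|}$ on bounded sets of $m$. Since $Th(m)=\langle h,s_m\rangle$, we have $\|Th\|_{C^3(\cX)}\le C\|h\|$ and $\int Th\dif(G-G_0)=\langle h,g\rangle$. Gaussian smoothing preserves the leading terms of a polynomial, so $T$ maps the polynomials bijectively onto themselves.

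The first lemma is a form of strong identifiability~\cite{Chen,GvH}. Let $\Delta(m)=\prod_j|m-c_j|^2$.

\begin{lemma}
\label{lem:ident}
For all $G$ and all $\chi\in C^2(\cX)$, we have $|\int\chi\dif(G-G_0)|\le C\|\chi\|_{C^2}\|g\|$.
\end{lemma}

\begin{proof}
For a polynomial $P$, we have $|\int P\dif(G-G_0)|\le\|T^{-1}P\|\,\|g\|$. In particular $\int\Delta\dif G\le C\|g\|$. Choose $P$ of bounded degree, with coefficients at most $C\|\chi\|_{C^2}$, that matches $\chi$ and $\nabla\chi$ at every $c_j$. Then $|\chi-P|\le C\|\chi\|_{C^2}\Delta$ on $\cX$, and the claim follows.
\end{proof}

Call a dataset \emph{regular} if $\max_n|x_n|\le(\log N)^{2/3}$, and if $(P_N-P_0)(s_ms_{m'})$ and its derivatives of order up to three in each of $m,m'$ are bounded by $N^{-1/2}\log N$ on $\cX^2$. Each derivative of this process has variance $O(1/N)$, uniformly on bounded sets. By the Sobolev embedding and Markov's inequality, the data are regular with probability tending to one. We fix an arbitrary sequence of regular datasets for the rest of this appendix.

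\begin{lemma}
\label{lem:expand}
Fix $M>0$. Uniformly over $\|g\|\le Mb$,
\[
\ell(G)=-\tfrac N2\|g\|^2+o(\Lambda),\qquad \|\Phi_G-Tg\|_{C^3}=o(b).
\]
If $\|g\|\ge Mb$, then $\ell(G)\le-MNb\|g\|/3$.
\end{lemma}

\begin{proof}
Suppose $\|g\|\le Mb$. Note that $N^{-1/2}\log N=o(b)$ and $\sum_j\pi_js_{c_j}=1$. Regularity and Lemma~\ref{lem:ident} show that $(P_N-P_0)s_m$ and $(P_N-P_0)(s_mg)$ are $o(b)$ in $C^3$, and hence that $(P_N-P_0)g$ and $(P_N-P_0)g^2$ are $o(b^2)$. They also give $\max_n\|s_\cdot(x_n)\|_{C^3}\le N^{o(1)}$ and $\max_n|g(x_n)|\le bN^{o(1)}$. The first two claims follow from $\log(1+g)=g-g^2/2+O(|g|^3)$ and $(1+g)^{-1}=1-g+O(g^2)$.

For the last claim, let $t=Mb/\|g\|\le1$. By concavity, $t\,\ell(G)\le\ell(G_0+t(G-G_0))\le-M^2\Lambda/3$.
\end{proof}

\begin{lemma}
\label{lem:contract}
Let $\cG_M=\{\|g\|\le Mb,\ L\le M\Lambda\}$. For some $M$, we have $\Pi(\cG_M)\to1$.
\end{lemma}

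\begin{proof}
Consider configurations of $J$ events with $|w_j-N\pi_j|\le1$ and $|m_j-c_j|\le1/N$. They have $\|g\|\le C/N$ and total $\bbM$-measure at least $N^{-C}$. Thus $Z\ge e^{-o(\Lambda)}$.

Let $\phi=b^2+b\Delta$. In each of the three regimes,
\[
I(\phi)\le C\int_{|y|\le C}(b^2+b|y|^2)^{-\alpha}\dif y\le C\Lambda .
\]
Lemma~\ref{lem:ident} gives $\sum_lw_l\phi(m_l)\le\Lambda+C_1Nb\|g\|$. Lemma~\ref{lem:expand}, applied with $M=3(C_1+1)$, gives $\ell+(C_1+1)Nb\|g\|\le C\Lambda$ for every configuration. By~\eqref{eq:tilt},
\[
\Pi(\dif\xi)\le e^{C\Lambda-Nb\|g\|}\,\bbP_\phi(\dif\xi).
\]
This bound and the Poisson tail of $L$ under $\bbP_\phi$ prove the lemma.
\end{proof}

Fix this $M$. Let $B_j$ be the ball of radius $1/\log N$ about $c_j$. Fix $\eta>0$ so that the balls $B_j^+$ of radius $2\eta$ about the centers are disjoint and contained in $\cX$. We write $l\in B_j$ when $m_l\in B_j$. By Lemma~\ref{lem:ident}, on any set where $\|g\|=O(b)$,
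\begin{equation}
\label{eq:mass}
W=N(1+o(1)),\qquad \sum_lw_l\Delta(m_l)\le CNb,\qquad \sum_{l\in B_j}w_l=N(\pi_j+o(1)).
\end{equation}

\subsection{The bias created by the small clusters}

In this subsection $\alpha<D/2$. Let $t$ range over measurable functions on $\cX$ that are bounded above and below by positive constants. Define
\[
\overline h_t=\alpha\tau\int t(m)^{1+\alpha}s_m\,p(m)\dif m,\qquad F(t)=(1+\alpha)\tau\int t^\alpha p\dif m-\tfrac12\|h_t\|^2,
\]
where $h_t$ is the orthogonal projection of $\overline h_t$ onto $\cH$. Note that $\cH^\perp$ is spanned by the functions $s_{c_j}$ and the components of $\nabla_ms_{c_j}$.

\begin{lemma}
\label{lem:dual}
The functional $\cJ$ has a unique minimizer $h_*\ne0$ in $\cH$, and $\cJ(h_*)=\sup_tF(t)<\infty$. If $J=1$ or $\alpha\ge(2D-3)/4$, then every $Q_j$ is positive definite.
\end{lemma}

\begin{proof}
The supremum of $(1+\alpha)t^\alpha-\alpha\phi t^{1+\alpha}$ over numbers $t>0$ is $\phi^{-\alpha}$ if $\phi>0$ and is infinite otherwise. Expanding the square and using monotone convergence, we get
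\begin{equation}
\label{eq:duality}
\cJ(h)=\sup_t\big\{F(t)+\tfrac12\|h_t-h\|^2\big\},\qquad h\in\cH .
\end{equation}
So $F^*:=\sup F\le\inf\cJ\le\cJ(T^{-1}\Delta)$, which is finite because $\alpha<D/2$.

As a function of $t^{1+\alpha}$, the first term of $F$ is concave and $h_t$ is linear. Therefore, for $0<\epsilon<1$,
\[
(1-\epsilon)F(t')+\epsilon F(t)+\tfrac12\epsilon(1-\epsilon)\|h_t-h_{t'}\|^2\le F^* .
\]
Taking $\epsilon=1/2$ shows that $h_{t'}$ converges to some $h_*\in\cH$ along a maximizing sequence. Passing to this limit and then letting $\epsilon\to0$ gives $F(t)+\frac12\|h_t-h_*\|^2\le F^*$ for every $t$. By~\eqref{eq:duality}, $\cJ(h_*)=F^*$. The minimizer is unique by strict convexity and nonzero because $I(0)=\infty$.

Since $\phi_*\ge0$ and $\phi_*(c_j)=0$, each $Q_j$ is positive semidefinite. For a unit vector $v$, let $P(m)=(v\cdot(m-c_j))^2\prod_{i\neq j}|m-c_i|^2$. Comparing $h_*$ with $h_*+\epsilon T^{-1}P$ and using Fatou's lemma gives
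\begin{equation}
\label{eq:first-order}
0<\alpha\tau\int P\,\phi_*^{-1-\alpha}p\dif m\le\langle h_*,T^{-1}P\rangle<\infty .
\end{equation}
If $J=1$, then $T^{-1}P=(v\cdot(x-c_1))^2-1=\partial_v^2s_{c_1}$. The inner product in~\eqref{eq:first-order} is then $v^\top Q_1v$, which must be positive.

For general $J$, suppose $Q_jv=0$, and write $m-c_j=zv+y$ with $y\perp v$. Nonnegativity forces $\partial_v^3\phi_*(c_j)=0$, so $\phi_*\le C(|y|^2+z^4)$ near $c_j$. The region $|y|\le z^2$ contributes at least $c\int_0^cz^{2D-4-4\alpha}\dif z$ to the integral in~\eqref{eq:first-order}. This is infinite when $\alpha\ge(2D-3)/4$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:typical}
There is a sequence $\epsilon_N\to0$, with $\epsilon_N\ge1/\log N$, such that the event
\[
\cT=\cG_M\cap\Big\{\|g-bh_*\|\le\epsilon_Nb,\quad |L/\Lambda-I(\phi_*)|\le\epsilon_N,\quad \max_lw_l\phi_*(m_l)\le\epsilon_NNb\Big\}
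\]
has posterior probability tending to one.
\end{lemma}

\begin{proof}
We first bound $Z$ from below. Fix $t$ and draw a configuration from $\bbP_{b/t}$, noting that $I(b/t)=\Lambda\tau\int t^\alpha p$. The sum $(Nb)^{-1}\sum_lw_ls_{m_l}$ has mean $\overline h_t$, and its mean squared deviation in $L^2(f_0)$ is $O(1/\Lambda)$. So, with probability tending to one,
\[
\Big\|N^{-1}\sum_lw_ls_{m_l}-b\overline h_t\Big\|=o(b),\qquad \sum_l\frac{bw_l}{t(m_l)}=(\alpha+o(1))I(b/t),\qquad W\le CNb .
\]
By~\eqref{eq:tilt}, the set of such configurations has $\bbM$-measure at least $\exp\{(1+\alpha)I(b/t)-o(\Lambda)\}$.

Write $\overline h_t-h_t=\sum_j\pi_j(a_js_{c_j}+v_j\cdot\nabla_ms_{c_j})$. Add $J$ events, with weights within $1$ of $N\pi_j(1-ba_j)$ and locations within $1/N$ of $c_j-bv_j$. These are the only events with weights of order $N$, so the $\bbM$-measure is multiplied by at least $N^{-C}$. The enlarged configurations have $g=bh_t+o(b)$. Lemma~\ref{lem:expand} now gives $\log Z\ge\Lambda F(t)-o(\Lambda)$. Since $t$ was arbitrary, $\log Z\ge\Lambda\cJ(h_*)-o(\Lambda)$.

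Next, $N\langle g,h_*\rangle=\sum_lw_l\phi_*(m_l)$, so
\[
-\tfrac N2\|g\|^2=\tfrac\Lambda2\|h_*\|^2-\sum_lw_l\,b\phi_*(m_l)-\tfrac N2\|g-bh_*\|^2 .
\]
We combine this with Lemma~\ref{lem:expand}, \eqref{eq:tilt}, and $I(b\phi_*)=\Lambda I(\phi_*)$. On $\cG_M$,
\[
\Pi(\dif\xi)\le\exp\big\{o(\Lambda)-\tfrac N2\|g-bh_*\|^2\big\}\,\bbP_{b\phi_*}(\dif\xi).
\]
Replace $\epsilon_N$ by a fixed $\epsilon>0$ in the definition of $\cT$. If the first condition fails, the exponential factor is at most $e^{-c\Lambda}$. The other two fail with $\bbP_{b\phi_*}$-probability at most $e^{-c\Lambda}$, by Poisson and gamma tail bounds. Finally, let $\epsilon$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Splitting and merging}

A \emph{split} of an event $(w,m)\in\xi$ is specified by $v\in(0,1)$ and $\delta\in\R^D$. It replaces the event by the ordered pair
\[
(w',m')=(vw,\ m+(1-v)\delta),\qquad (w'',m'')=((1-v)w,\ m-v\delta),
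\]
producing a configuration $\xi'$. Put $r=wv(1-v)=w'w''/w$. Because $\cX$ is convex, every ordered pair of distinct events in a configuration $\xi'$ arises from exactly one split. Extending $p$ by zero, define
\[
K=\frac{\tau}{\Gamma(\alpha)}\,w\,r^{\alpha-1}\,\frac{p(m')p(m'')}{p(m)}\,e^{\ell(\xi')-\ell(\xi)} .
\]

\begin{lemma}
\label{lem:split}
For every nonnegative function $\Psi$ of a split,
\begin{equation}
\label{eq:balance}
\E\sum_{l\ne l'}\Psi=\E\sum_l\int_0^1\!\!\int\Psi\,K\dif\delta\dif v .
\end{equation}
The posterior draw plays the role of $\xi'$ on the left and of $\xi$ on the right. Moreover, if $\xi\in\cG_M$, $m\in\bigcup_jB_j$ and $r\ge1/b$, then
\begin{equation}
\label{eq:lower}
\int K\dif\delta\ge c\,b^{-D/2}\,w\,r^{-1-\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:mecke} twice to the left side and once to the right side. The results agree because $\dif w'\dif w''\dif m'\dif m''=w\dif w\dif v\dif m\dif\delta$ and $w'w''=wr$.

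For $\chi\in C^2(\cX)$, Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
w'\chi(m')+w''\chi(m'')-w\chi(m)=\tfrac r2\,\delta^\top\nabla^2\chi(\tilde m)\,\delta
\end{equation}
for some $\tilde m$ between $m'$ and $m''$. Taking $\chi=Th$ with $\|h\|=1$ shows that
\begin{equation}
\label{eq:move}
\|g'-g\|\le Cr|\delta|^2/N .
\end{equation}
For~\eqref{eq:lower}, restrict the integral to $|\delta|\le\eta(br)^{-1/2}$. Then $m',m''\in\cX$ and $\|g'-g\|\le Cb/\Lambda$. By Lemma~\ref{lem:expand}, $\|\overline\Phi\|_{C^2}\le Cb$ in~\eqref{eq:increment}. So~\eqref{eq:taylor} gives $\ell(\xi')-\ell(\xi)\ge-C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The upper bound on $L$ is Lemma~\ref{lem:contract}. The limits for $\alpha<D/2$ follow from Lemma~\ref{lem:typical}, since $f/f_0=(1+g)/(1+P_0g)$ and $P_0h_*=\sum_j\pi_j\phi_*(c_j)=0$.

For the lower bound, fix $\epsilon>0$ and take $\Psi=w\,\bbI[L(\xi)\le\epsilon\Lambda]$ in~\eqref{eq:balance}. The left side is at most $2\epsilon\Lambda\,\E W\le C\epsilon\Lambda N$. Let $w_0=1/(4Mb^2)$. On $\cG_M$, the events lighter than $w_0$ have total weight at most $N/4$. The remaining events in $\bigcup_jB_j$ therefore have total weight at least $N/2$. Using~\eqref{eq:lower} and $|\dif r|\le w\dif v$, the right side is at least
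\[
cN\,\Pi(\cG_M,\,L\le\epsilon\Lambda)\;b^{-D/2}\int_{1/b}^{w_0/4}r^{-1-\sigma}\dif r\ \ge\ cN\Lambda\,\Pi(\cG_M,\,L\le\epsilon\Lambda)
\]
in each of the three regimes. Hence $\Pi(\cG_M,\,L\le\epsilon\Lambda)\le C\epsilon$, with $C$ independent of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(c)]
Fix $\epsilon>0$ and take $\Psi=w'w''=wr$. The left side of~\eqref{eq:balance} is at most $\E W^2\le CN^2$. On $\cG_M$, any event of weight at least $\epsilon N$ lies in some $B_j$, by~\eqref{eq:mass}. Applying~\eqref{eq:lower} for $v\in[1/3,2/3]$ gives
\[
b^{-D/2}N^{-\sigma}\,\Pi\big(\cG_M,\ \max_lw_l\ge\epsilon N\big)\le C_\epsilon .
\]
The prefactor diverges if $\sigma\le0$. If $\sigma>0$, then $N=b^{-2-\alpha}$ and
\begin{equation}
\label{eq:ratio}
b^{-D/2}N^{-\sigma}=b^{\sigma(1+\alpha)-\alpha},
\end{equation}
which diverges for $\alpha>\alpha_D$.
\end{proof}

The remaining parts need a sharp version of~\eqref{eq:lower}. For $\alpha<D/2$ and a fixed $j$, call a split \emph{admissible} if $m',m''\in B_j$ and both $\xi$ and $\xi'$ satisfy $\|g-bh_*\|\le\sqrt{\epsilon_N}\,b$. Let $\overline K$ be the integral of $K$ over the admissible $\delta$. By~\eqref{eq:mass}, $\overline K=0$ unless $W\le2N$ and $m\in B_j$.

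\begin{lemma}
\label{lem:sharp}
Suppose $\alpha<D/2$ and $Q_j$ is positive definite.
\begin{enumerate}
\item[(i)] If $\xi'\in\cT$, every pair of its events in $B_j$ arises from an admissible split.
\item[(ii)] Uniformly, $\overline K\le w\min\{Cr^{\alpha-1},\ (\kappa_j+o(1))\,b^{-D/2}r^{-1-\sigma}\}$.
\item[(iii)] For fixed $\epsilon>0$, we have $\overline K=(\kappa_j+o(1))\,b^{-D/2}wr^{-1-\sigma}$ uniformly over $\xi\in\cT$, $m\in B_j$ and $r\ge\epsilon N$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $B_j$ we have $\phi_*(m)\ge c|m-c_j|^2$. In (i), therefore,
\[
r|\delta|^2\le w'|m'-c_j|^2+w''|m''-c_j|^2\le C\epsilon_NNb,
\]
and~\eqref{eq:move} shows that the split is admissible.

For an admissible split, Lemma~\ref{lem:expand} gives $\|\overline\Phi-b\phi_*\|_{C^2}=o(b)$. Since $B_j$ shrinks to $c_j$, equations~\eqref{eq:increment} and~\eqref{eq:taylor} give, uniformly,
\[
\ell(\xi')-\ell(\xi)=-\tfrac12(1+o(1))\,br\,\delta^\top Q_j\delta .
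\]
The first bound in (ii) holds because this is nonpositive. The second follows by integrating over all $\delta\in\R^D$.

In (iii), \eqref{eq:mass} gives $|m-c_j|^2\le Cb/\epsilon$. By~\eqref{eq:move}, every $\delta$ with $|\delta|^2\le(\log N)/(Nb)$ has $\|g'-g\|\le Cb(\log N)/\Lambda$ and is admissible. These $\delta$ carry all but $o(1)$ of the Gaussian integral.
\end{proof}

\subsection{Recovery below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(a)]
Let $W_j=\sum_{l\in B_j}w_l$ and $S_j=\sum_{l\ne l'\in B_j}w_lw_{l'}$. Since $S_j\ge W_j(W_j-\max_{l\in B_j}w_l)$, it suffices by~\eqref{eq:mass} to show that $\E[\bbI_\cT S_j]=o(N^2)$.

\emph{Case 1: $Q_j$ is positive definite.} Choose $\sigma'\le\sigma$ with $\alpha/(1+\alpha)<\sigma'<1$. By Lemma~\ref{lem:sharp}(ii),
\[
wr\,\overline K\le Cw^2b^{-\alpha}\min\{(br)^\alpha,(br)^{-\sigma}\}\le Cw^2b^{-\alpha}(br)^{-\sigma'} .
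\]
Apply~\eqref{eq:balance} with $\Psi=wr$ on admissible splits and $\Psi=0$ on the others. Lemma~\ref{lem:sharp}(i) and the integrability of $(v(1-v))^{-\sigma'}$ give
\[
\E[\bbI_\cT S_j]\le Cb^{-\alpha-\sigma'}N^{2-\sigma'}=CN^2b^{\sigma'(1+\alpha)-\alpha}=o(N^2).
\]

\emph{Case 2: $Q_j$ is singular.} Assumption~\ref{as:tech} and Lemma~\ref{lem:dual} then imply $\alpha<1/2$ and $D\ge2$, so $\sigma>1/3$. We compare each split with more lopsided splits that have the same second moments.

By symmetry, consider only splits with $w'\le w/2$. Parameterize them by $w'$ and $z=\sqrt r\,\delta$. Since $w'/2\le r\le w'$, when $m',m''\in\cX$ the measure $K\dif\delta\dif v$ is within constant factors of
\[
(w')^{-1-\sigma}e^{\ell(\xi')-\ell(\xi)}\dif w'\dif z .
\]
Let $R=R(z)=C_0b^{-1}(1+b|z|^2)^3$, where $C_0=2/\eta^2$. Fix $\xi$, an event $(w,m)$ with $m\in B_j$, and $z$. Every split with $w'\ge R$ has $|\delta|\le\eta$, so $m',m''\in B_j^+$. For each such split, the measure $w'\delta_{m'}+w''\delta_{m''}$ has mass $w$, barycenter $m$, and second moment $zz^\top$ about $m$. Its third absolute moment about $m$ is at most $r|\delta|^3\le C/b$.

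For two such splits, the integrals of any $\chi$ therefore differ by at most $C\|\chi\|_{C^3}/b$. Taking $\chi=Th$ shows that their functions $g'$ differ by at most $Cb/\Lambda$. So if one lies in $\cG_M$, the other lies in $\cG_{2M}$. By~\eqref{eq:increment} and Lemma~\ref{lem:expand}, their log likelihoods then differ by at most $C$. We also have
\[
\int_{2R}^{N}y^{-\sigma}\dif y\le CN^{2/3}R^{1/3-\sigma}\le CN^{2/3}R^{1/3}\int_R^{2R}y^{-1-\sigma}\dif y .
\]
It follows that, whenever $2R<w/2$,
\[
\int_{2R}^{w/2}\bbI_{\cG_M}(\xi')\,(w')^{-\sigma}e^{\ell(\xi')}\dif w'
\le CN^{2/3}R^{1/3}\int_R^{2R}\bbI_{\cG_{2M}}(\xi')\,(w')^{-1-\sigma}e^{\ell(\xi')}\dif w' .
\]
Now bound $w'w''$ by $ww'$. For pairs with $w'>2R$, apply~\eqref{eq:balance}, then the last display, then~\eqref{eq:balance} in reverse. For the other pairs, use $w'\le CN^{2/3}R^{1/3}$ directly. This gives
\begin{align*}
\E[\bbI_{\cG_M}S_j]
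&\le CN^{2/3}\,\E\Big[\bbI_{\cG_{2M}}\sum_{l\ne l'\in B_j^+}(w_l+w_{l'})R^{1/3}\Big]\\
&\le CN^{2/3}b^{-1/3}\,\E\Big[\bbI_{\cG_{2M}}\sum_{l\ne l'\in B_j^+}\big(w_l+w_{l'}+b\,w_lw_{l'}|m_l-m_{l'}|^2\big)\Big].
\end{align*}
By~\eqref{eq:mass} and $L\le2M\Lambda$, the last sum is at most $CN\Lambda$. The whole expression is at most $CN^2b^{(1-2\alpha)/3}=o(N^2)$.
\end{proof}

\subsection{The critical limit}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(b)]
Now $\sigma=\alpha/(1+\alpha)\in(0,1)$, and $b^{-D/2}=N^\sigma$ by~\eqref{eq:ratio}. Since $\alpha_D>1/2$ for $D\ge2$, Assumption~\ref{as:tech} and Lemma~\ref{lem:dual} show that every $Q_j$ is positive definite.

Let $\cS$ be the set of nonincreasing, nonnegative sequences with sum at most $2$. It is compact in the supremum norm. By~\eqref{eq:basic} and~\eqref{eq:mass}, we may replace $Y^{N,j}$ by the ranked values $\{w_l/N:l\in B_j\}$, which belong to $\cS$ on $\cT$. Let $Y=(Y^1,\dots,Y^J)$ be any subsequential limit in distribution. We identify its law in three steps.

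\emph{No mass is lost.} Apply~\eqref{eq:balance} with $\Psi=N^{-2}w'w''\,\bbI[w'\le\epsilon N]$ on admissible splits. Use Lemma~\ref{lem:sharp} and $r^{-\sigma}\le(w')^{-\sigma}+(w'')^{-\sigma}$. For $\epsilon<\pi_j/2$, this gives
\[
\E\Big[\bbI_\cT\sum_{l\in B_j}\frac{w_l}{N}\,\bbI[w_l\le\epsilon N]\Big]\le C\epsilon^{1-\sigma}.
\]
Together with~\eqref{eq:mass}, it shows that $\sum_iY^j_i=\pi_j$ almost surely.

\emph{Detailed balance.} Fix $j$ and put $\rho(y)=\kappa_jy^{-1-\sigma}$. Let $\psi\ge0$ be continuous with compact support in $(0,\infty)^2$, and let $\Theta\ge0$ be continuous on $\cS^J$. Apply~\eqref{eq:balance} with $\Psi=\psi(w'/N,w''/N)\,\Theta$ on admissible splits, where $\Theta$ is evaluated at the scaled weights not involved in the split. By Lemma~\ref{lem:sharp}(ii), the quantities inside both expectations are bounded, so we may restrict to $\cT$. Parts (i) and (iii) then give, in the limit,
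\begin{equation}
\label{eq:limit}
\E\sum_{i\ne i'}\psi(Y^j_i,Y^j_{i'})\,\Theta(Y_{-i,i'})
=\E\sum_i\Theta(Y_{-i})\int_0^{Y_i^j}\psi(y,Y^j_i-y)\,\frac{\rho(y)\rho(Y^j_i-y)}{\rho(Y^j_i)}\dif y .
\end{equation}
Here the subscripts denote deletion of entries from $Y^j$. The passage to the limit is valid because both sums involve boundedly many terms and are continuous on $\cS^J$.

\emph{Uniqueness.} Let $\mathsf m_k$ be the $k$-th factorial moment measure of the positive entries of $Y^j$. Define a locally finite measure $A$ on $[0,\pi_j)$ by $\mathsf m_1(\dif y)=\rho(y)A(\dif t)$, where $t=\pi_j-y$. In~\eqref{eq:limit}, take $\Theta$ to be the sum of a test function over tuples of distinct entries. Induction on $k$ gives
\begin{equation}
\label{eq:moments}
\mathsf m_k(\dif y_1,\dots,\dif y_k)=\prod_{i=1}^k\rho(y_i)\,\dif y_1\cdots\dif y_{k-1}\,A(\dif t),\qquad t=\pi_j-\sum_{i=1}^ky_i .
\end{equation}
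Since the entries sum to $\pi_j$, integrating $y'$ against $\mathsf m_2(\dif y,\dif y')$ gives $(\pi_j-y)\,\mathsf m_1(\dif y)$. That is,
\begin{equation}
\label{eq:volterra}
t\,A(\dif t)=\kappa_j\Big(\int_{[0,t)}(t-t')^{-\sigma}A(\dif t')\Big)\dif t\qquad\text{on }[0,\pi_j).
\end{equation}
On the whole half-line, this is the classical equation for an infinitely divisible law~\cite{SvH}. To use it on an interval, fix $t_0\in(0,\pi_j)$. Keep $A$ on $[0,t_0]$, and extend it by solving~\eqref{eq:volterra} for a density on $(t_0,\infty)$. This is possible because the equation is a contraction in $L^1((t_0,\infty),e^{-\zeta t}\dif t)$ when $\kappa_j\Gamma(1-\sigma)\zeta^{\sigma-1}<t_0$. For large $\zeta$, the Laplace transform of the extension satisfies
\[
-\widehat A'(\zeta)=\kappa_j\Gamma(1-\sigma)\zeta^{\sigma-1}\widehat A(\zeta).
\]
It is therefore a multiple of $\exp\{-\int(1-e^{-\zeta y})\rho(y)\dif y\}$.

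Let $q$ be the stable density with this Laplace transform. As $t_0$ was arbitrary, $A$ is a multiple of $q(t)\dif t$ on $[0,\pi_j)$. The multiple is $1/q(\pi_j)$, because $\int y\,\mathsf m_1(\dif y)=\pi_j$ and $q$ also solves~\eqref{eq:volterra}. Thus $\mathsf m_k$ has density $\prod_i\rho(y_i)\,q(\pi_j-\sum_iy_i)/q(\pi_j)$. By the Mecke formula, these are the factorial moment densities of the Poisson process with intensity $\rho$ conditioned to have sum $\pi_j$. They determine the law, since the number of entries above any positive level is bounded.

Finally, weighting the law of $Y$ by a positive continuous function of $(Y^i)_{i\ne j}$ preserves~\eqref{eq:limit}. It therefore leaves the law of $Y^j$ unchanged, which proves independence.
\end{proof}

\section{Proof for Unknown Covariances}
\label{app:cov}

We use the notation of Appendix~\ref{app:post} with $u$ in place of $m$. Regard $\cU$ as an open subset of $\R^{D'}$, where $D'=D+D(D+1)/2$. Put
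\[
\nu=\lceil\log^3N\rceil,\qquad k_0=(\nu+1)^{D'},\qquad k=\nu k_0 .
\]
We replace one event by $k$ events that are chosen almost freely and $k_0$ events that repair the likelihood. The repair uses moment matching, as in~\cite{GvdV}.

\begin{lemma}
\label{lem:replace}
Fix a compact $\cU_0\subset\cU$. There are constants $C_1,C_2$ with the following property. For $u\in\cU_0$ and $1\le w\le N^2$, let $S(w,u)$ be the set of ordered tuples $(w_i,u_i)_{i\le k+k_0}$ such that
\[
\sum_iw_i\le w+1,\qquad \min_{i\le k}w_i\ge w\nu^{-C_1},\qquad \sum_iw_if_{u_i}(x)\ge\Big(1-\frac1N\Big)wf_u(x)\ \text{ for }|x|\le\log N .
\]
Then $\mu^{\otimes(k+k_0)}(S(w,u))\ge(w^\alpha\nu^{-C_2})^k$.
\end{lemma}

\begin{proof}
All bounds are uniform over $u=(m,\Sigma)\in\cU_0$ and $|x|\le\log N$. Let $V\subset\cU$ be a closed cube centered at $u$ with a small fixed side length. The function $u'\mapsto f_{u'}(x)$ extends holomorphically to the polydisc of twice the radius of $V$, where it is bounded by $e^{C\log^2N}$. On $V$, it is therefore within $e^{-c\nu}$ of a member of $\mathcal P$, the space of polynomials of degree at most $\nu$ in each variable. This space has dimension $k_0$.

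Draw a symmetric matrix $B$ uniformly from $\{I\prec B\prec2I\}$, and then draw $y\sim\cN(0,B/\nu)$. The average of $f_{(m+y,\Sigma-B/\nu)}$ is exactly $f_u$. Let $H$ be the law of $(m+y,\Sigma-B/\nu)$ restricted to $V$. The restriction changes the mixture density by at most $e^{-c\nu}$. Moreover, $H$ has density at least $1$ on a cube $V'\subset V$ of side $c/\nu$.

Suppose $P\in\mathcal P$ is nonnegative on $V$. By Markov's polynomial inequality, $P\ge\frac12\sup_{V'}P$ on a subcube of $V'$ of side $c\nu^{-3}$. Hence
\[
\int P\dif H\ge\theta\sup_{V'}P,\qquad\theta=c\nu^{-3D'}.
\]
So for any measure $H'$ on $V'$ of mass at most $\theta$, the functional $P\mapsto\int P\dif(H-H')$ is nonnegative on all such $P$. The convex cone generated by evaluations at points of $V$ is closed, because $V$ is compact and $1\in\mathcal P$. By separation and Carath\'eodory's theorem, the functional is represented by a nonnegative measure $H''$ on $V$ with $k_0$ atoms, some possibly of mass zero. Then $H'+H''$ has mass at most one, and its mixture density is within $e^{-c\nu}$ of $f_u(x)$.

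Choose the first $k$ events anywhere in $[w\theta/(2k),w\theta/k]\times V'$. This set has $\mu$-measure at least $w^\alpha\nu^{-C}$. Let $H'=w^{-1}\sum_{i\le k}w_i\delta_{u_i}$. Choose the last $k_0$ events with parameters within $e^{-\nu}$ of the atoms of $wH''$, and with weights exceeding the masses of those atoms by between $0$ and $e^{-\nu}$. These choices have total measure at least $e^{-C\nu k_0}=e^{-Ck}$. The resulting intensity is at least $w(f_u(x)-e^{-c\nu})$. Since $f_u(x)\ge e^{-C\log^2N}$, the tuple belongs to $S(w,u)$. Fubini's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
(a) By the conditional gamma law of the weights, there is a $C_3$ such that $\mathcal B=\{W\le C_3N,\ L\le2N\}$ has posterior probability tending to one, uniformly in the data. For $1\le a\le C_3N$, let $n_a$ count the events in $A=[a,2a]\times\cU_0$.

Replace such an event $(w,u)$, in a configuration from $\mathcal B$, by a tuple from $S(w,u)$. The likelihood $e^{-W}\prod_n\lambda(x_n)$ is multiplied by at least $e^{-1}(1-1/N)^N\ge c$. The new configuration has at most $3N$ events, of which at most $CN\nu^{C_1}/a$ weigh $a\nu^{-C_1}$ or more. So at most $(CN\nu^{C_1}/a)^k(3N)^{k_0}$ of its ordered tuples could have been the inserted one. Apply~\eqref{eq:mecke} once to remove the event and $k+k_0$ times to insert the tuple. This gives
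\[
c\,(a^\alpha\nu^{-C_2})^k\;\E[\bbI_{\mathcal B}\,n_a]\le\mu(A)\,(CN\nu^{C_1}/a)^k(3N)^{k_0}.
\]
Since $\mu(A)(3N)^{k_0}\le e^{k}$, we obtain $\E[\bbI_{\mathcal B}\,n_a]\le(N\nu^Ca^{-1-\alpha})^k$. This is at most $2^{-k}$ when $a^{1+\alpha}\ge2N\nu^C$. Summing over $O(\log N)$ dyadic values of $a$ proves (a).

(b) The moment condition gives $\max_n|x_n|\le\log N$ with probability tending to one. Fix $\epsilon>0$. We claim that, with probability tending to one, every subset of at least $\epsilon N$ data points has its empirical mean and covariance $\hat u$ in a fixed compact subset of $\cU$. This follows from three bounds.
\begin{itemize}
\item The second moment of the subset is at most $P_N|x|^2/\epsilon$.
\item There is a $c>0$ such that every slab of width $2c$ has $P_0$-probability at most $\epsilon/4$. By the uniform law of large numbers for slabs, at least half of the subset lies outside any given slab. Its variance in every direction is thus at least $c^2/2$.
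\item At least half of the subset lies in a fixed compact convex subset of $\cO$ of probability at least $1-\epsilon/4$. By convexity of $\cO$, its mean is bounded away from $\partial\cO$.
\end{itemize}

Given the partition, the parameter of a cluster $\cC_i$ has density proportional to the prior times $\exp\{-|\cC_i|\,\mathrm{KL}(f_{\hat u}\|f_u)\}$. Let $\cU_0\subset\cU$ be a compact neighborhood of the compact set just found. Uniformly in $\hat u$, the divergence is at least some $c'>0$ outside $\cU_0$, and at most $c'/2$ on a ball about $\hat u$ whose prior mass is bounded below. A cluster of size at least $\epsilon N$ therefore has its parameter in $\cU_0$, and weight at least $\epsilon N/2$, with conditional probability tending to one. By (a), the posterior probability that such a cluster exists tends to zero.
\end{proof}

\end{document}
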